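# A short convergence proof for distributed Lipschitz GNE seeking in directed nonsmooth multi-cluster games with a strongly convex potential

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the convergence theorem of Wei, Zeng, Fang, Ding and Ding for their proximal generalized Nash equilibrium (GNE) seeking algorithm in nonsmooth multi-cluster games. The hypotheses are those that the original Lyapunov function and proof use. In particular, the smooth payoffs have a strongly convex potential and the nonsmooth payoffs have a convex one. The proof completes a square and adds two dissipation inequalities. It needs no invariance principle, and it works under weaker parameter conditions. Counterexamples show that the theorem is false under the literal wording of the original assumption, which mentions no potential.**

***Index Terms*—Distributed GNE seeking, Multi-cluster games, Proximal operator, Directed graphs, Dissipation inequalities**

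## I. Introduction

In a multi-cluster game, the players of each cluster cooperate, while the clusters compete. Wei, Zeng, Fang, Ding and Ding [1] studied such games with nonsmooth payoffs, a nonsmooth coupled inequality in each cluster, and a resource constraint shared over a weight-unbalanced digraph. Their main result, [1, Theorem 1], states that a certain Lyapunov function is positive definite, that the trajectories of their algorithm are bounded, and that the decisions converge to the GNE. This paper gives a simpler proof of these statements.

The hypotheses need one clarification. The Lyapunov function and the proof in [1] treat the smooth pseudo-gradient as the gradient of one strongly convex function, and the nonsmooth payoffs as one convex function. The printed assumption of [1] does not imply this, and under its literal wording the theorem is false (Section VI). These properties are therefore stated explicitly in Assumption 1 below.

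### A. Literature review

*1) Multi-Cluster Games:* Zeng, Chen, Liang and Hong [2] treated nonsmooth multi-cluster games with coupled inequalities by a projected differential inclusion. The algorithm of [1] uses proximal operators in place of subgradients. The closest work to the present one is [1], which contains the only earlier proof of the theorem known to the author.

*2) Communication Networks:* Directed communication can destabilize primal-dual dynamics [3]. The weighted energy used below for the inter-cluster variables comes from [4]. Splitting a system into dissipative parts goes back to Willems [5]. Compensating a shortage of passivity in one part by an excess in another is an established method in distributed optimization [6], [7], and it is the organizing idea here.

*3) Nonsmooth Analysis:* The double proximal scheme and the corresponding Lyapunov terms originate in [8]. As in [1], [4] and [8], the proximal equations along a trajectory are compared with those at an equilibrium. Adding a Bregman distance to a squared norm is a standard device for proximal flows; see [9].

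### B. Contribution

The Lyapunov function is that of [1], since the first half of the theorem concerns it. The contributions are as follows.

(i) One completion of the square proves positive definiteness and also handles all inner-cluster Laplacian terms in the derivative. The remaining estimates reduce to two dissipation inequalities. Integrating their sum gives convergence, which removes the invariance principle, the analysis of the invariant set, and the semistability lemma used in [1].

(ii) Under Assumption 1, the proof covers the whole parameter range of [1], given the Laplacian bound used there. The restrictions linking $\alpha_4$ to $\alpha_2$ and $\alpha_3$ turn out to be unnecessary. No lemma of [1] is used, and the equilibrium that [1] presupposes is constructed.

(iii) Two examples show that the potential cannot be replaced by strong monotonicity, and that strong convexity in each player's own decision is not enough.

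Section II collects preliminaries. Sections III and IV describe the game and the algorithm. Section V proves the theorem, Section VI gives the counterexamples, and Section VII concludes.

## II. Mathematical Preliminaries

### A. Graph Theory

A matrix acting on a stack of vectors in $\mathbb R^q$ stands for its Kronecker product with $I_q$. The Laplacian of a connected undirected graph is symmetric and positive semidefinite, and its range consists of the vectors with zero sum.

Let $L_0$ be the Laplacian of a strongly connected digraph on $m\ge2$ nodes, where a weight $a_{jl}>0$ means that $j$ receives from $l$. There is a positive vector $h$ with $h^TL_0=0$ and $\sum_jh_j=1$. Put
$$H=\operatorname{diag}(h),\qquad h^*=\min_jh_j,\qquad \langle a,b\rangle_H=\langle a,Hb\rangle .$$
The matrix $\hat L_0=(HL_0+L_0^TH)/2$ is the Laplacian of the connected undirected graph with weights $(h_ja_{jl}+h_la_{lj})/2$. Let $\lambda_2>0$ be its second smallest eigenvalue. If $v^\perp$ is obtained from $v$ by subtracting the average block from every block, then
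$$\langle v,L_0v\rangle_H\ge\lambda_2\|v^\perp\|^2\ge\lambda_2\|v^\perp\|_H^2. \tag{1}$$

### B. Proximal Operator

For a proper closed convex function $f$, the point $b=\operatorname{prox}_f[a]$ is characterized by $a-b\in\partial f(b)$. The projection $P_+$ onto the nonnegative orthant is the proximal operator of the indicator function of that orthant.

**Lemma 1:** Let $f$ and $f+\delta$ be proper closed convex functions, with $\delta$ real-valued. If $b=\operatorname{prox}_{f+\delta}[a]$ and $b'=\operatorname{prox}_f[a']$, then
$$\langle b-b',\,(b-a)-(b'-a')\rangle+\delta(b)-\delta(b')\le0. \tag{2}$$

*Proof:* Add the inequalities $(f+\delta)(b')\ge(f+\delta)(b)+\langle a-b,b'-b\rangle$ and $f(b)\ge f(b')+\langle a'-b',b-b'\rangle$. ■

## III. Problem Statement

There are $m\ge2$ clusters, and cluster $j$ has $n_j$ players. Its $i$-th player chooses $x_j^i\in\mathbb R^q$, and its first player is the leader. Write $x_j=\operatorname{col}_i(x_j^i)$ and $x=\operatorname{col}_j(x_j)$, and let $Ex=\operatorname{col}_j(x_j^1)$ be the leaders' decisions. Note that $\|Ex\|\le\|x\|$.

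The leaders communicate over a digraph with Laplacian $L_0$. Cluster $j$ has an undirected graph with Laplacian $L_j$, and $L=\operatorname{diag}(L_1,\dots,L_m)$. Given local constraint functions $g_j^i$ and resources $r=\operatorname{col}_j(r_j)$, put
$$g(x)=\operatorname{col}_{j,i}\big(g_j^i(x_j^i)\big),\qquad G_j(x_j)=\sum_ig_j^i(x_j^i),$$
$$\Omega=\Big\{x:\ \sum_jx_j^1=\sum_jr_j,\ \ Lx=0,\ \ G_j(x_j)\le0\ \text{ for all }j\Big\}.$$
Cluster $j$ minimizes $F_j=F_j^1+F_j^2$ over $x_j$, subject to $(x_j,x_{-j})\in\Omega$.

**Definition 1:** A point $x^*\in\Omega$ is a *variational GNE* if there is $d=\operatorname{col}_j(d_j)$ with $d_j\in\partial_{x_j}F_j(x^*)$ and $\langle d,x-x^*\rangle\ge0$ for all $x\in\Omega$.

By the subgradient inequality, no cluster has a profitable feasible deviation from such a point. This is the kind of GNE sought in [1].

**Assumption 1:**

(1) There are potentials $F^1,F^2$, meaning that $F_j^k(x)=F^k(x)+e_j^k(x_{-j})$ with real-valued $e_j^k$. The function $F^2$ is proper, closed and convex. The function $F^1$ is continuously differentiable and, for some $K_1>0$,
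$$\langle\nabla F^1(x)-\nabla F^1(x'),x-x'\rangle\ge K_1\|x-x'\|^2\quad\text{for all }x,x'.$$

(2) Each $g_j^i$ is convex and $K_2$-Lipschitz, with $K_2>0$.

(3) The inter-cluster graph is strongly connected, and the inner-cluster graphs are connected.

(4) Slater's condition holds: some $x\in\Omega\cap\operatorname{ri}\operatorname{dom}F^2$ has $G_j(x_j)<0$ for all $j$.

*Remark 1:* Item (1) records what [1] uses. In the numbering of that paper, the Lyapunov function (15) contains the scalar function $F^1$, and (28) takes its gradient to be the pseudo-gradient. Joint strong convexity is invoked after (16) and, with modulus $K_1$, after (28). Convexity of $F^2$ is invoked before (23).

## IV. GNE Seeking Algorithm

The algorithm of [1, (9)] has state $z=(x,y,\omega,\mu,\xi,v,\eta)$ and positive parameters $\alpha_1,\dots,\alpha_6$:
$$x+\dot x=\operatorname{prox}_{\alpha_1F^2}\big[x-\alpha_1\nabla F^1(x)-\alpha_3L(x+\mu)+\alpha_4y+E^Tv\big],\tag{3a}$$
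$$x+\dot y=\operatorname{prox}_{\alpha_2\omega^Tg}[x-\alpha_4y],\tag{3b}$$
$$\omega+\dot\omega=P_+\big[\omega+\alpha_2g(x+\dot y)-\alpha_6L(\omega+\xi)\big],\tag{3c}$$
$$\dot\mu=\alpha_3Lx,\qquad\dot\xi=\alpha_6L\omega,\tag{3d}$$
$$\dot v=-H^{-1}\big(E(x+\dot x)-r\big)-\alpha_5L_0v-\eta,\qquad\dot\eta=\alpha_5L_0v.\tag{3e}$$
The initial state satisfies $\eta(0)=0$ and $\omega(0)\ge0$. The latter condition makes $\omega^Tg$ convex.

*Remark 2:* If $\delta$ is $\kappa$-Lipschitz, then (2) gives $\|b-b'\|\le\|a-a'\|+\kappa$. Hence the vector field is continuous on $\{\omega\ge0\}$. Replacing $\omega$ by $P_+[\omega]$ in (3b) extends it continuously to the whole space, so local $C^1$ solutions exist. They keep $\omega\ge0$, because $\dot\omega\ge-\omega$.

## V. Convergence Result

An equilibrium is constructed first. The only tool is the Kuhn–Tucker theorem [10, Theorems 28.2, 28.3 and 23.8], in the following form. Suppose a proper convex function is minimized subject to affine equations and real-valued convex inequalities, and some feasible point in the relative interior of its domain satisfies the inequalities strictly. Then every minimizer has multipliers satisfying subdifferential stationarity, nonnegativity and complementary slackness.

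**Lemma 2:** Under Assumption 1, the function $F=F^1+F^2$ has a unique minimizer $x^*$ on $\Omega$. It is a variational GNE, and it is the $x$-component of an equilibrium $z^*$ of (3) with $\sum_jh_j\eta_j^*=0$.

*Proof:* The minimizer exists and is unique because $F$ is closed, strongly convex and finite somewhere on the closed convex set $\Omega$. After rescaling the multipliers, the Kuhn–Tucker theorem gives $\theta_j\ge0$, $\mu^*$, $v^*=\mathbf 1\otimes\nu$, $d\in\partial F(x^*)$ and $\gamma\in\partial(\sum_j\theta_jG_j)(x^*)$ such that
$$\alpha_1d+\alpha_2\gamma+\alpha_3L\mu^*=E^Tv^*,\qquad\theta_jG_j(x_j^*)=0 .$$
Pairing the first equation with $x-x^*$ gives $\alpha_1\langle d,x-x^*\rangle=-\alpha_2\langle\gamma,x-x^*\rangle\ge0$ for $x\in\Omega$. So $x^*$ is a variational GNE.

Put $\omega_j^*=\theta_j\mathbf 1$, $y^*=-\alpha_2\gamma/\alpha_4$ and $\eta^*=-H^{-1}(Ex^*-r)$. Choose $\xi_j^*$ with
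$$\alpha_6L_j\xi_j^*=\alpha_2\Big(\operatorname{col}_i\big(g_j^i(x_j^{i*})\big)-\tfrac1{n_j}G_j(x_j^*)\mathbf 1\Big),$$
which is possible because the right side has zero sum. With all derivatives zero, (3a) is stationarity, (3b) is the definition of $\gamma$, and (3c) is complementary slackness. Equations (3d) and (3e) are immediate. Finally, $\sum_jh_j\eta_j^*=\sum_j(r_j-x_j^{1*})=0$. ■

For an equilibrium $z^*$, write $\hat z=z-z^*$. Let $\zeta>0$ and $c=\zeta+1$, and put
$$B(x)=F^1(x)-F^1(x^*)-\langle\nabla F^1(x^*),\hat x\rangle\ge0 .$$
The Lyapunov function of [1, (15)] is $V=cW+V_3$, where
$$\begin{aligned}
2W={}&\|\hat x\|^2+\alpha_4\big(\|\hat y\|^2-2\langle\hat x,\hat y\rangle\big)+2\alpha_1B(x)+\|\hat\omega\|^2\\
&+\|\hat\mu\|^2+\alpha_3\langle x,L(x+2\hat\mu)\rangle+\|\hat\xi\|^2+\alpha_6\langle\omega,L(\omega+2\hat\xi)\rangle,\\
2V_3={}&\zeta\|\hat v\|_H^2+\|\hat v+\hat\eta\|_H^2 .
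\end{aligned}$$
The parameter conditions of [1] are the following, with $n_{\max}=\max_jn_j$ and with its $\lambda_{\min}(\hat L_0)$ read as the least nonzero eigenvalue:
$$\begin{gathered}
\zeta>\tfrac1{h^*}-1,\quad\alpha_1>\tfrac2{K_1},\quad\alpha_2<\min\{K_2^{-2},2\},\quad\alpha_3<\tfrac1{n_{\max}+1},\\
\alpha_4<1-\max\{\alpha_2K_2^2,\alpha_3n_{\max}\},\quad\alpha_5>\tfrac{c^2}{\zeta\lambda_2},\quad\alpha_6<\tfrac1{n_{\max}}.
\end{gathered}\tag{4}$$
They are used there together with the bound $\lambda_{\max}(L)\le n_{\max}$, which holds for inner-cluster weights at most one. With that bound, and since $(\alpha_2K_2)^2=\alpha_2\cdot\alpha_2K_2^2<2$, they imply
$$\begin{gathered}
\alpha_1K_1>2,\qquad(\alpha_2K_2)^2\le2,\qquad\alpha_4<1,\\
\max\{\alpha_3,\alpha_6\}\,\lambda_{\max}(L)\le1,\qquad ch^*\ge1,\qquad2\zeta\alpha_5\lambda_2\ge c^2 .
\end{gathered}\tag{5}$$
The following statement therefore contains Theorem 1 of [1], read as in Remark 1.

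**Theorem 1:** Let Assumption 1 hold, and let the positive parameters satisfy (5).

(1) For every equilibrium $z^*$, the function $V$ is nonnegative and radially unbounded, and it vanishes exactly at $z^*$.

(2) Every trajectory of (3) with $\omega(0)\ge0$ and $\eta(0)=0$ exists for all $t\ge0$ and is bounded. Moreover, $x(t)$ converges to the variational GNE of Lemma 2.

*Proof:* (1) The pairs $(x,\mu)$ and $(\omega,\xi)$ have the same structure, so stack them:
$$u=\operatorname{col}(\hat x,\hat\omega),\qquad w=\operatorname{col}(\hat\mu,\hat\xi),\qquad\Lambda=\operatorname{diag}(\alpha_3L,\alpha_6L),\qquad Q=\Lambda-\Lambda^2 .$$
By (5), $0\preceq\Lambda\preceq I$, so $Q\succeq0$. By (3d), $Lx^*=0$ and $L\omega^*=0$. Completing squares gives
$$\begin{aligned}
W&=\tfrac12\big[(1-\alpha_4)\|\hat x\|^2+\alpha_4\|\hat x-\hat y\|^2+\|\hat\omega\|^2\big]+\alpha_1B(x)+U,\\
U&=\tfrac12\|w+\Lambda u\|^2+\tfrac12\langle u,Qu\rangle .
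\end{aligned}\tag{6}$$
All terms are nonnegative. The squares in $W$ and $V_3$ successively control $\hat x,\hat y,\hat\omega,w,\hat v,\hat\eta$. Thus $V$ dominates a positive definite quadratic form in $\hat z$, and $V(z^*)=0$.

(2) Take $z^*$ from Lemma 2, and put
$$p=\hat x+\dot x,\qquad s=\hat x+\dot y,\qquad\varphi=\nabla F^1(x)-\nabla F^1(x^*),\qquad\Delta=\alpha_2\big(g(x+\dot y)-g(x^*)\big).$$

*Inside the clusters.* Apply Lemma 1 to (3a)–(3c) at $z$ and at $z^*$, with $\delta=\alpha_2\hat\omega^Tg$ for (3b) and $\delta=0$ otherwise:
$$\begin{aligned}
\langle p,\ \dot x+\alpha_1\varphi+\alpha_3L(\hat x+\hat\mu)-\alpha_4\hat y-E^T\hat v\rangle&\le0,\\
\langle s,\ \dot y+\alpha_4\hat y\rangle+\langle\hat\omega,\Delta\rangle&\le0,\\
\langle\hat\omega+\dot\omega,\ \dot\omega-\Delta+\alpha_6L(\hat\omega+\hat\xi)\rangle&\le0.
\end{aligned}\tag{7}$$
Since $\dot w=\Lambda u$ and $\Lambda(u+w)=\Lambda(w+\Lambda u)+Qu$, the Laplacian terms in (7) add up to
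$$\langle u+\dot u,\Lambda(u+w)\rangle=\dot U+\langle u,Qu\rangle\ge\dot U .$$
Also, by (6),
$$\dot W=\dot U+\langle\dot x,\hat x+\alpha_1\varphi-\alpha_4\hat y\rangle+\alpha_4\langle\dot y,\hat y-\hat x\rangle+\langle\dot\omega,\hat\omega\rangle .$$
Add the three lines of (7). The terms $\alpha_4\langle\hat x,\hat y\rangle$ and $\langle\hat\omega,\Delta\rangle$ cancel, and $\langle\hat x,\varphi\rangle\ge K_1\|\hat x\|^2$, so
$$\dot W+\|\dot x\|^2+\alpha_1K_1\|\hat x\|^2+\langle s+\alpha_4\hat x,\dot y\rangle\le\langle Ep,\hat v\rangle+\langle\dot\omega,\Delta-\dot\omega\rangle .$$
Since $\|\Delta\|\le\alpha_2K_2\|s\|$ and $\dot y=s-\hat x$, the last term on each side satisfies
$$\begin{aligned}
\langle\dot\omega,\Delta-\dot\omega\rangle&\le\tfrac14\|\Delta\|^2\le\tfrac12\|s\|^2,\\
\langle s+\alpha_4\hat x,\dot y\rangle&=\tfrac{1+\alpha_4}2\big(\|s\|^2-\|\hat x\|^2\big)+\tfrac{1-\alpha_4}2\|\dot y\|^2\ge\tfrac12\|s\|^2-\|\hat x\|^2 .
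\end{aligned}$$
Therefore
$$\dot W\le\langle Ep,\hat v\rangle-\|\dot x\|^2-(\alpha_1K_1-1)\|\hat x\|^2. \tag{8}$$

*Between the clusters.* By (3e), $\dot v=-H^{-1}Ep-\alpha_5L_0\hat v-\hat\eta$ and $\dot v+\dot\eta=-H^{-1}Ep-\hat\eta$. Hence
$$\dot V_3=-c\langle Ep,\hat v\rangle-\langle Ep,\hat\eta\rangle-c\langle\hat v,\hat\eta\rangle_H-\|\hat\eta\|_H^2-\zeta\alpha_5\langle\hat v,L_0\hat v\rangle_H .$$
The sum $\sum_jh_j\hat\eta_j$ is zero initially and is conserved, so $\langle\hat v,\hat\eta\rangle_H=\langle\hat v^\perp,\hat\eta\rangle_H$. Young's inequality, (1) and (5) give
$$\begin{aligned}
-\langle Ep,\hat\eta\rangle&\le\tfrac c2\|p\|^2+\tfrac1{2c}\|\hat\eta\|^2\le\tfrac c2\|p\|^2+\tfrac12\|\hat\eta\|_H^2,\\
-c\langle\hat v,\hat\eta\rangle_H&\le\tfrac{c^2}2\|\hat v^\perp\|_H^2+\tfrac12\|\hat\eta\|_H^2\le\zeta\alpha_5\langle\hat v,L_0\hat v\rangle_H+\tfrac12\|\hat\eta\|_H^2 .
\end{aligned}$$
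Therefore
$$\dot V_3\le-c\langle Ep,\hat v\rangle+\tfrac c2\|p\|^2. \tag{9}$$

*Adding the two estimates.* The parallelogram law reads $\tfrac12\|p\|^2=\|\hat x\|^2+\|\dot x\|^2-\tfrac12\|\hat x-\dot x\|^2$. So (8) and (9) yield
$$\dot V\le-c(\alpha_1K_1-2)\|\hat x\|^2-\tfrac c2\|\hat x-\dot x\|^2. \tag{10}$$
By part (1), the trajectory is bounded, and hence exists for all $t\ge0$. Integrating (10) shows that $\hat x$ and $\dot x$ are square integrable on $[0,\infty)$. Thus $\|\hat x\|^2$ and its derivative $2\langle\hat x,\dot x\rangle$ are both integrable. It follows that $\|\hat x(t)\|^2$ has a limit, and that this limit is zero. ■

*Remark 3:* The estimate of $\Delta$ also repairs a step in [1]. The term arising in [1, (28)] involves $g(x+\dot y)-g(x^*)$, whereas the bound stated after it concerns $g(x+\dot y)-g(x)$.

*Remark 4:* The proof tolerates a controlled departure from a potential. Suppose that the smooth pseudo-gradient, used in (3a), is $\nabla F^1+R$ with $R$ an $\ell$-Lipschitz map, and keep the other hypotheses. Then the boundedness and convergence in part (2) persist if $2\alpha_1K_1>(2+\alpha_1\ell)^2$.

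Indeed, this condition forces $\ell<K_1$, so the map sending $x'$ to the minimizer of $F+\langle R(x'),\cdot\rangle$ on $\Omega$ is a contraction. At its fixed point $x^*$, Lemma 2 applied to $F^1+\langle R(x^*),\cdot\rangle$ supplies a variational GNE and an equilibrium. The right side of (10) increases by at most $c\alpha_1\ell\|\hat x\|(2\|\hat x\|+\|\hat x-\dot x\|)$. It remains a negative definite form in $\|\hat x\|$ and $\|\hat x-\dot x\|$.

## VI. Counterexamples

This section is not needed for Theorem 1. It shows why Assumption 1(1) cannot be replaced by the wording in [1], which asks only for strong convexity in each player's own decision and a monotone pseudo-subdifferential. In both examples $q=n_j=1$, $g_j^1\equiv-1$, $r=0$, $K_2=1$, $\alpha_1=1$ and $\alpha_2=\alpha_3=\alpha_4=\alpha_6=1/4$. In particular, $L=0$.

**Proposition 1:** There is a quadratic game with $F_j^2=0$ and a $K_1$-strongly monotone pseudo-gradient, on a strongly connected weight-unbalanced digraph, with the following property. For some parameters satisfying (4), algorithm (3), with the pseudo-gradient in place of $\nabla F^1$, has a trajectory with $\omega(0)=0$ and $\eta(0)=0$ along which $x(t)$ does not converge.

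*Proof:* Take five clusters. For $j=1,\dots,4$, with $j\pm1$ read modulo 4, set
$$a_{j,j+1}=2,\qquad a_{j,j-1}=a_{j,5}=1,\qquad a_{5,j}=\tfrac1{196}.$$
Then $h=(1,1,1,1,196)^T/200$. Take $\zeta=200$ and
$$F_j^1=\tfrac1{2K_1}\big(K_1x_j+\beta(x_{j+1}-x_{j-1})\big)^2\quad(j\le4),\qquad F_5^1=\tfrac{K_1}2x_5^2 .$$
The pseudo-gradient is $Mx$, where $M-K_1I$ is skew-symmetric. On the invariant set $y=\omega=\mu=\xi=0$, the algorithm is the linear system
$$\dot x=-Mx+v,\qquad\dot v=-H^{-1}(x+\dot x)-\alpha_5L_0v-\eta,\qquad\dot\eta=\alpha_5L_0v. \tag{11}$$

With $\mathrm i=\sqrt{-1}$, the vector $e=(\mathrm i,-1,-\mathrm i,1,0)^T$ satisfies
$$L_0e=(4-\mathrm i)e,\qquad H^{-1}e=200e,\qquad Me=(K_1+2\mathrm i\beta)e .$$
Put $\sigma=\mathrm i\alpha_5/2$, and define $N$, $X$ and the real numbers $K_1,\beta$ by
$$N=-2-8\mathrm i,\qquad200X=-N-\frac{\sigma}{1+\sigma},\qquad K_1+2\mathrm i\beta=\frac1X-\sigma .$$
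Substitution shows that $(x,v,\eta)=\operatorname{Re}\big[\exp(\sigma t)(Xe,e,Ne)\big]$ solves (11). Its $x$-component is periodic and nonconstant, and $\eta(0)\in\operatorname{range}L_0$. As $\alpha_5\to\infty$,
$$K_1\to\operatorname{Re}\frac{200}{1+8\mathrm i}=\frac{40}{13}>2 .$$
So (4) holds for all large $\alpha_5$.

It remains to meet the condition $\eta(0)=0$. The initial states of (11) for which $x(t)$ converges form a subspace $S$. It is invariant under the flow, and hence under the system matrix. Suppose $S$ contained every state $(x,v,0)$. Applying the system matrix to $(0,v,0)$ shows that $S$ would then contain every state with $\eta\in\operatorname{range}L_0$. The periodic solution contradicts this. ■

*Remark 5:* Even with a potential, strong convexity in the own decision does not give part (1). Take two clusters, with $F_j^1=(3x_j-5x_{-j})^2/6$ and $F_j^2=\tfrac52x_j^2$. The own curvature is $K_1=3$, and the full pseudo-gradient $\operatorname{col}_j(8x_j-5x_{-j})$ is monotone. The smooth potential is $F^1=\tfrac32(x_1^2+x_2^2)-5x_1x_2$, and $z^*=0$ is an equilibrium. At $x=y=(1,1)^T$, with the other variables zero, (6) gives $V=-c(1+\alpha_4)<0$.

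## VII. Conclusion

When the smooth payoffs have a strongly convex potential and the nonsmooth payoffs have a convex one, the convergence theorem of [1] follows from the completed square (6) and the dissipation inequalities (8) and (9). The argument covers the original parameter range and enlarges it. Without a potential the theorem can fail, even for strongly monotone quadratic games. A convergence result for general strongly monotone games would therefore need different parameter conditions or a different algorithm.

## References

[1] Y. Wei, X. Zeng, H. Fang, Y. Ding, and S. Ding, "Generalized Nash equilibrium seeking for directed nonsmooth multi-cluster games via a distributed Lipschitz algorithm," *IEEE Transactions on Control of Network Systems*, 2024.

[2] X. Zeng, J. Chen, S. Liang, and Y. Hong, "Generalized Nash equilibrium seeking strategy for distributed nonsmooth multi-cluster game," *Automatica*, vol. 103, pp. 20–26, 2019.

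[3] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, pp. 781–786, 2014.

[4] Y. Wei, C. Shang, H. Fang, X. Zeng, L. Dou, and P. Pardalos, "Solving a class of nonsmooth resource allocation problems with directed graphs through distributed Lipschitz continuous multi-proximal algorithms," *Automatica*, vol. 136, 110071, 2022.

[5] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Archive for Rational Mechanics and Analysis*, vol. 45, pp. 321–351, 1972.

[6] M. Li, G. Chesi, and Y. Hong, "Input-feedforward-passivity-based distributed optimization over jointly connected balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 66, no. 9, pp. 4117–4131, 2021.

[7] W. Li, P. J. Antsaklis, and H. Lin, "Primal-dual algorithm for distributed optimization: A dissipativity-based perspective," arXiv:2602.07196, 2026.

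[8] Y. Wei, H. Fang, X. Zeng, J. Chen, and P. Pardalos, "A smooth double proximal primal-dual algorithm for a class of distributed nonsmooth optimization problems," *IEEE Transactions on Automatic Control*, vol. 65, no. 4, pp. 1800–1806, 2020.

[9] B. Abbas and H. Attouch, "Dynamical systems and forward-backward algorithms associated with the sum of a convex subdifferential and a monotone cocoercive operator," arXiv:1403.6312, 2014.

[10] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
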